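# Universal Plants for Multiparametric Linear Programming with Applications to Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite horizon control problem for a linear plant with a 1-norm cost is a multiparametric linear program (mpLP) of a special form: one stage is repeated along the horizon, and only the first input is used. This paper shows that such control laws are nevertheless as general as mpLP solutions. For each $d$ we construct one stable single-input plant, with identity weights and no constraints, that has the following property. Take any rational mpLP with $d$ parameters in a bounded box, and any component of its lexicographic solution. Up to an additive constant, this component is exactly the optimal first input of the plant on a $d$-dimensional affine family of states. The family and a horizon of polynomial length are computed in polynomial time. The same holds for every continuous piecewise affine function on a bounded set that has short region inequalities and a small evaluating circuit. In particular, the solution of a rational strictly convex multiparametric quadratic program on a box is reproduced by an mpLP of polynomial size. A rescaled version holds for a constrained plant with a quadratic cost. For one fixed plant with the 1-norm cost, we show that the receding horizon law on a given segment of states cannot be computed in output-polynomial time unless P = NP, and that no optimal infinite horizon feedback is continuous or computable. All results concern exact optimality.

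*Key words:* Parametric Programming, Explicit Predictive Control, Inverse Optimality, Computational Complexity

## 1 Introduction

The optimal control of a linear plant over a finite horizon with a 1- or $\infty$-norm cost is a multiparametric linear program (mpLP) whose parameter is the initial state [3]. Jones, Kerrigan and Maciejowski [8] showed that lexicographic perturbation selects a continuous piecewise affine solution of such a program even when it is degenerate, and that the regions of this solution can be enumerated efficiently one at a time. For a general parametric program there can be exponentially many regions [16].

Control problems look far from general. The same stage is repeated at every time step, a fixed number of real variables passes from one stage to the next, and a receding horizon controller discards every input but the first. Many regions share the same first input, a fact exploited in [6, 9]. It is therefore natural to ask whether the control laws of a fixed plant are simpler than general mpLP solutions, and whether they can be computed in a time governed by their own size.

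Three lines of earlier work bear on these questions. In inverse optimality, every continuous control law is obtained from some parametric convex program [1], and every continuous piecewise affine law from some mpLP [7]. The program is tailored to the law, and the one in [7] is built from a list of its regions. On the side of hardness, Li, Liu and You [12] show that Lipschitz constants of multiparametric quadratic programs (mpQPs) are hard to compute even with one parameter, and they embed ReLU networks in such programs. Löfberg [13] proves that closed-loop stability of predictive control is undecidable at horizon one. Finding an optimal first action of a Markov decision process is EXPTIME-complete for a horizon written in binary [2]. In these hardness results the program or the system is part of the instance. Finally, it was recently shown that efficient evaluation can be turned into exact polynomial-size $(\max,+,-)$ circuits, in particular for support functions of integral polytopes [20].

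In this paper we fix the plant and the cost, and vary only the initial state and the horizon. For each $d$ we construct a stable single-input plant whose 1-norm optimal first input reproduces any component of the solution of any rational mpLP with $d$ parameters, on a bounded box and up to an additive constant (Theorem 13 and Corollary 14). The horizon is polynomial in the bit size of the mpLP, however many regions its solution has. The theorem applies to every continuous piecewise affine function with a short description in the sense of Definition 2. It therefore determines, up to a polynomial, the bit size of the smallest mpLP with a prescribed solution on a box, and it converts rational strictly convex mpQPs on a box into mpLPs of polynomial size.

Both questions above then have negative answers. For one fixed plant, the first-input law on a given segment of states cannot be computed in output-polynomial time unless P = NP. This also holds for a fixed constrained plant with a quadratic cost. For the 1-norm plant, moreover, the continuity that [8] guarantees at each finite horizon fails for every optimal feedback at infinite horizon.

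Lexicographic perturbation enters the proof twice. First, a decaying signal weights the stages by $1,\epsilon,\epsilon^2,\dots$, and one value of $\epsilon$ is small enough for all horizons. Optimal trajectories are then forced to execute a program stored in the initial state, and degeneracy lets them guess numbers that a later stage checks. Second, following Frank and Tardos [5], a real parameter is expanded as a lexicographically perturbed integer point. The storage of programs and tapes in the digits of a saturated linear system comes from [19], and the use of a median to repair faulty digit extraction from [14]. In view of [20], we do not claim branch-free evaluation itself as new. Here it must be carried out with a fixed number of real variables and with arbitrary rational slopes, and guessing supplies the divisions that this requires.

Section 2 fixes the setting. Section 3 constructs the plant and Section 4 programs it. Section 5 gives the consequences for control.

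**Notation**

We write $[a]_+=\max\{a,0\}$ and $[a]_-=\max\{-a,0\}$. For $s\ge0$, let $\operatorname{sat}_s(a)=\min\{[a]_+,s\}$. The vector of ones is $\mathbf 1$, and $A_{\bullet B}$ consists of the columns of $A$ indexed by $B$. Problem data are rational and running times refer to the Turing model. Parameters and states range over the reals.

## 2 Preliminaries

Consider the mpLP

$$\max_\lambda\{b^T\lambda \mid A^T\lambda\le c+E\theta\},\qquad \theta\in\mathbb R^d, \tag{1}$$

which is the dual of the program studied in [8]. A basis $B$, with $\beta=A_{\bullet B}^{-1}$, is *lex-feasible* if the first nonzero entry in each row of $[\beta b\ \ \beta]$ is positive. We assume that $A$ has full row rank and a lex-feasible basis. Perturbing $b$ lexicographically selects the feasible point $\lambda(\theta)$ at which $(b^T\lambda,\lambda_1,\lambda_2,\dots)$ is lexicographically largest. We call it the *solution* of (1).

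**Theorem 1** [8] *The feasible parameters of (1) are covered by the polyhedra $\{\theta\mid A^T\beta^T(c+E\theta)_B\le c+E\theta\}$ with $B$ lex-feasible. On each of them $\lambda(\theta)=\beta^T(c+E\theta)_B$.*

We measure the size of a piecewise affine function without listing its regions.

**Definition 2** *A* description *of $f:\Theta\to\mathbb R$ consists of an integer $H\ge1$ and a Boolean circuit such that:*

1. *The set $\Theta\subseteq[-H,H]^d$ is a finite union of polytopes, called* pieces, *on each of which $f$ is affine. Each piece is defined by inequalities $a^T(\theta,1)\ge0$ with $a\in\mathbb Z^{d+1}$ and $\|a\|_1\le H$.*
2. *Given an integer vector $(w,\tau)$ with $\tau>0$, $w/\tau\in\Theta$ and entries of magnitude at most $(2H)^{(d+2)^3}$, the circuit returns $f(w/\tau)$ as a fraction.*

*Its* size *is $d+\log H$ plus the number of gates, inputs and outputs of the circuit.*

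Such a function is continuous, because its finitely many pieces are closed. By a *strictly convex mpQP* we mean the minimisation, under the constraints of (1), of a quadratic with a constant positive definite Hessian and a linear term affine in $\theta$.

**Lemma 3** *Let $f$ be a component of the solution of (1), or of a strictly convex mpQP, restricted to the feasible parameters in a given bounded box. A description of $f$ can be computed in polynomial time.*

**PROOF.** For (1), intersect the polyhedra of Theorem 1 with the box. For an mpQP, use the closed critical regions of the linearly independent active sets [4]. These cover the feasible parameters, since the multipliers can always be supported on independent constraints. In both cases Cramer's rule gives a bound $H$ of polynomial bit size. The solution at a rational point is computable in polynomial time [10, 18], and a polynomial-time algorithm can be converted into a circuit in polynomial time [17]. □

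**Remark 4** *The vertices of the pieces are valid inputs of the circuit, so a description gives a bound on $|f|$ of polynomial bit size. Adding this bound makes $f$ non-negative.*

We will need simultaneous Diophantine approximation.

**Theorem 5** [11] *Given $\alpha\in\mathbb Q^h$ and a rational $0<\eta<1$, one can find in polynomial time $v\in\mathbb Z^h$ and an integer $q$ with $1\le q\le2^{h(h+1)/4}\eta^{-h}$ and $\|q\alpha-v\|_\infty\le\eta$.*

The control problem that we study has a scalar input, a given initial state $\xi_0$ and no constraints:

$$\underset{u_0,\dots,u_{N-1}}{\text{minimise}}\quad \|\xi_N\|_1+\sum_{i=0}^{N-1}\big(|u_i|+\|\xi_i\|_1\big),\qquad \xi_{i+1}=\mathcal A\xi_i+\mathcal Bu_i . \tag{2}$$

For $N=\infty$ the terminal term is omitted.

## 3 A Programmable Plant

In this section we define a simple machine whose choices are made by minimising a discounted cost. We then show that one plant executes all programs for this machine.

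### 3.1 The Machine

The machine has $K\ge2$ real registers $z_1,\dots,z_K$ and the following instructions, in which $j=j'$ is allowed:

- *Idle:* do nothing.
- *Linear:* $z_j\leftarrow z_j+z_{j'}$, or $z_j\leftarrow z_j-z_{j'}$, or $z_j\leftarrow z_j/2$.
- *Guess:* $z_1\leftarrow y$, where $y$ is chosen freely in $[0,g]$.
- *Rectify:* $(z_1,z_2)\leftarrow([z_1]_+,[z_2]_+)$.

Rectification incurs the *charge* $[z_1]_-+[z_2]_-$, evaluated before the update. All other instructions have charge zero. The instructions are numbered $0,\dots,\nu-1$, with idle numbered $0$.

**Definition 6** *A* program *is an eventually periodic sequence of instructions $\iota(0),\iota(1),\dots$ with $\iota(0)=0$. It has* length *$\ell$ if it is idle from step $\ell$ on. Given $z(0)$ and $g>0$, a* run *is determined by numbers $y(1),y(2),\dots\in[0,g]$. Step $k$ applies $\iota(k)$ to $z(k)$, using $y(k)$ if it is a guess, and produces $z(k+1)$ and a charge $o(k)$. For a fixed $0<\epsilon\le1/8$, a run is* optimal for horizon *$n\le\infty$ if it minimises $\sum_{k<n}\epsilon^ko(k)$.*

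The next lemma states the sense in which earlier charges have priority.

**Lemma 7** *Suppose that two runs, one of them marked by primes, use the same guesses after step $k<n$. Suppose also that for some $\gamma>0$,*

$$o'(j)\le o(j)\ \ (j<k),\qquad o'(k)=o(k)-\gamma,\qquad \|z'(k+1)-z(k+1)\|_\infty\le\gamma .$$

*Then the unprimed run is not optimal for horizon $n$.*

**PROOF.** Every instruction and every charge is 2-Lipschitz in the $\infty$-norm. Hence $|o'(k+j)-o(k+j)|\le2^j\gamma$ for $j\ge1$. The primed run saves at least $\epsilon^k\gamma\,\big(1-\sum_{j\ge1}(2\epsilon)^j\big)>0$. □

### 3.2 Realisation by a Plant

**Proposition 8** *In time polynomial in $K$ one can construct an integer $m$, a rational $\epsilon\le1/8$, a matrix $\mathcal E_0$ and a single-input plant $(\mathcal A,\mathcal B)$, with $O(K^3)$ states and spectral radius $1/2$, that have the following property.*

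*From a program and rationals $0<g\le M$ one can compute a state $\bar\xi_0$ in polynomial time. If all runs from $z(0)$ stay in $[-M,M]^K$ and $m\le N\le\infty$, then problem (2) with $\xi_0=\bar\xi_0+\mathcal E_0z(0)$ has a solution. The first input of every solution is the guess $y(1)$ of a run that is optimal for horizon $\lfloor N/m\rfloor$.*

**PROOF.** We write the machine as a saturated recursion, enforce the recursion by a 1-norm cost, and finally feed its variables through one input.

*Step 1: the recursion.* Let $x\in\mathbb R^m$ have components named

$$y,\quad g,\quad U,\quad p,\quad t_1,\dots,t_{\nu-1},\quad e_{lj},\ e'_{lj}\quad(0\le l<\nu,\ 1\le j\le K),$$

with $y$ first. The components $g$ and $U$ will hold the constants $g$ and $U=4M$. Put $t_0=U$ and $t_\nu=0$. Let $\rho_{lj}=0$ if $l$ is the rectification and $j\le2$, and let $\rho_{lj}=1$ otherwise. The registers are read from $x$ by the linear forms

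$$z_j=\sum_{l:\,\rho_{lj}=1}\tfrac12(e_{lj}-e'_{lj})+\sum_{l:\,\rho_{lj}=0}e_{lj}.$$

Let $L_{lj}$ be the linear form in $(z,y)$ that instruction $l$ assigns to register $j$, with $L_{lj}=z_j$ for the rectification. Each component other than $y$ has a *target*, which is a linear form in $x$:

| Component | Target |
|---|---|
| $g$ and $U$ | $g$ and $U$, respectively |
| $p$ | $\pi=2\nu p-2(t_1+\dots+t_{\nu-1})$ |
| $t_l$ | $2\nu\pi-(2l-1)U$ |
| $e_{lj}$ | $\rho_{lj}U/2+L_{lj}-U+(t_l-t_{l+1})$ |
| $e'_{lj}$ | $U/2-L_{lj}-U+(t_l-t_{l+1})$ |

Let $Gx\in\mathbb R^{m-1}$ be the vector of targets. The matrix $G$ depends only on $K$. Consider the recursion

$$\hat x_1(k+1)\in[0,g],\qquad \hat x_{2:m}(k+1)=\operatorname{sat}_U\big(G\hat x(k)\big), \tag{3}$$

with saturation applied componentwise. Define

$$p(k)=U\sum_{j\ge0}2\iota(k+j)(2\nu)^{-j-1},$$

which is rational and lies in $[0,U]$. Let $\hat x(0)$ contain $g$, $U$, $p(0)$, $e_{0j}=U/2+z_j(0)$ and $e'_{0j}=U/2-z_j(0)$, with zeros elsewhere.

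We claim that at time $k$ the component $p$ equals $p(k)$, that $t_l$ equals $U$ if $\iota(k)\ge l$ and $0$ otherwise, and that the forms $z_j$ give the registers of the run with $y(k)=\hat x_1(k)$. This holds at time $0$. Assume it at time $k$.

Since $2\nu p(k)=2\iota(k)U+p(k+1)$, we have $\pi=p(k+1)$. The target of $t_l$ is then $(2\iota(k+1)-2l+1)U+p(k+2)$. It is at least $U$ if $\iota(k+1)\ge l$, and at most $0$ otherwise.

For the remaining components, call the distance of a target from $[0,U]$ its *overflow*, and note that $|L_{lj}|\le2M=U/2$.

- If $l\ne\iota(k)$, then $t_l-t_{l+1}=0$. Both targets are non-positive, so $e_{lj}$ and $e'_{lj}$ become $0$. Their overflows sum to $(3-\rho_{lj})U/2$.
- If $l=\iota(k)$ and $\rho_{lj}=1$, then they become $U/2\pm L_{lj}$, without overflow.
- If $l=\iota(k)$ and $\rho_{lj}=0$, then $e_{lj}$ becomes $[z_j]_+$ with overflow $[z_j]_-$, and $e'_{lj}$ has no overflow.

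This proves the claim. It also shows that the total overflow at step $k$ is $o(k)$ plus a bounded number that does not depend on the guesses.

*Step 2: a staircase problem.* Let $Dx=(g,U,\dots,U)\in\mathbb R^m$, where $g$ and $U$ are read from $x$. Let $S$ be an integer at least as large as the sum of the magnitudes of all entries of $D$ and $G$, and put $\epsilon=2^{-m}/S$. Define

$$\Phi(x,x')=(x'-\epsilon Dx,\ x'_{2:m}-\epsilon Gx),\qquad \chi(x,x')=\|x'\|_1+\|\Phi(x,x')\|_1 .$$

With $n=\lfloor N/m\rfloor$ and $x(0)=\hat x(0)/\epsilon$, consider

$$\text{minimise}\quad\sum_{k<n}\chi\big(x(k),x(k+1)\big). \tag{4}$$

A minimiser exists. For $n=\infty$, the zero continuation has finite cost, and a minimising sequence has a pointwise convergent subsequence to which Fatou's lemma applies.

As a function of $x'_j$ with $j\ge2$, the cost $\chi(x,x')$ is a constant plus the sum of the distances to $0$, to $\epsilon(Dx)_j$ and to $\epsilon$ times the target. It is minimised at the median of these three numbers. As a function of $x'_1$, it is minimised on the interval between $0$ and $\epsilon(Dx)_1$. Outside the minimising set the slope has magnitude at least one.

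Moving a component of $x(k+1)$ a distance $\delta$ towards its minimising set therefore saves at least $\delta$ at stage $k$. It costs at most $\epsilon S\delta<\delta$ at stage $k+1$, and it affects no other stage. Hence every minimiser of (4) has the form $x(k)=\epsilon^{k-1}\hat x(k)$, where $\hat x$ obeys (3).

For such a sequence, stage $k$ costs $\epsilon^k$ times the sum of $g+(m-1)U$ and the total overflow. By Step 1, the minimisers of (4) correspond to optimal runs, and $x_1(1)=y(1)$.

*Step 3: one input.* Write the vectors out serially as $u_{km+j-1}=x_j(k+1)$ for $k\ge-1$, and put $u_i=0$ for $i<-m$. The values with negative index are initial data. Let $W_i=(u_{i-2m+1},\dots,u_i)$, so that $W_{km+m-1}=(x(k),x(k+1))$. Define two clock signals by

$$\omega_i=2U\epsilon^{-3}2^{-i},\qquad \omega'_i=\begin{cases}0,& i\equiv m-1\pmod m,\\ \omega_i,&\text{otherwise.}\end{cases}$$

For $i\ge-1$, the state of the plant is

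$$\xi_{i+1}=\Big(\tfrac12(\omega_i\mathbf 1\pm W_i),\ \ \tfrac12(\omega'_i\mathbf 1\pm\Phi W_i),\ \ \omega_{i+1},\ \omega'_{i+1},\dots,\omega'_{i+m}\Big),$$

where each $\pm$ stands for two blocks. The initial state is affine in $z(0)$, with a linear part that depends only on $K$.

The vector $W_{i-1}$ is the difference of the first two blocks of $\xi_i$. Also $\omega_{i+1}=\omega_i/2$ and $\omega'_{i+m}=2^{-m}\omega'_i$. Thus $\xi_{i+1}=\mathcal A\xi_i+\mathcal Bu_i$ for matrices that depend only on $K$. The clocks are autonomous, with eigenvalues of modulus $1/2$. When the clocks and the input vanish, the state reaches zero in finitely many steps, so all other eigenvalues are zero.

For $\omega\ge0$ we have $\frac12|\omega+a|+\frac12|\omega-a|=\max\{\omega,|a|\}$. Bound this maximum below by $\omega$ if $\omega>0$, and note that it equals $|a|$ if $\omega=0$. It follows that the cost in (2) is at least the cost in (4) plus a finite constant.

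Now take a minimiser of (4) and pad it with zero inputs up to time $N$. Then $|u_i|\le U\epsilon^{\lfloor i/m\rfloor}$, so

$$\|W_i\|_\infty\le U\epsilon^{i/m-3}\le\omega_i/2,\qquad \|\Phi W_i\|_\infty\le2\|W_i\|_\infty\le\omega_i .$$

The lower bound is therefore attained. Hence (2) has a solution, and every solution attains the bound and yields a minimiser of (4). Its first input is $u_0=x_1(1)=y(1)$. □

## 4 A Universal Control Law

It remains to program the machine so that its first guess must equal $f(\theta)$. The number of registers may depend on $d$, but not on $f$.

### 4.1 Exact Arithmetic

The linear instructions can clear and copy registers, and can multiply by an integer constant in a number of steps proportional to its bit length. Rectification with $z_2=0$ gives maxima, minima and saturations. Each subroutine below initialises its scratch registers and changes only these and its output, whatever its arguments are.

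Without guesses, all registers depend continuously on $\theta$. We will therefore represent discrete data by multiples of a *scale* $s\ge0$ that is allowed to vanish. A register holds an integer $n$ *at scale $s$* if it contains $sn$. Tuples are stored by concatenating binary fields.

**Lemma 9** *Let $\mathcal C$ be a Boolean circuit with $B$ input bits, viewed as a map on non-negative integers. There is a subroutine without guesses that computes $s'\mathcal C(n)$ from $s$, $s'$ and $sn$, whenever $0\le s'\le s$ and $n\in\{0,\dots,2^B-1\}$. It has polynomial length and uses an absolutely bounded number of registers.*

**PROOF.** If $n<2^{j+1}$, then bit $j$ of $n$ at scale $s$ is $\operatorname{sat}_s\big(sn-(2^j-1)s\big)$. Subtracting $2^j$ times this value from a copy of $sn$ and repeating, we can read any bit. Taking the minimum with $s'$ moves a bit to scale $s'$. At that scale, conjunction is a minimum and negation is subtraction from $s'$.

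Keep the values of all gates evaluated so far as the bits of one integer at scale $s'$. To evaluate another gate, read its arguments and append the result. Assemble the output in the same way. □

Programs without guesses have only dyadic slopes. Division is obtained from optimality.

**Lemma 10** *There is a subroutine of length polynomial in $B$, using an absolutely bounded number of registers, with the following property. Suppose that an optimal run executes it within the horizon, with arguments $s$, $sn$ and $sq$. If $s\ge0$, the integers $n,q$ satisfy $0\le n<2^B$ and $1\le q<2^B$, and $sn\le g$, then the output is $sn/q$.*

**PROOF.** Put $\bar s=2^Bs$, and let $q_j$ be the bits of $q$. The subroutine guesses its output $y$. For each $j<B$ it computes $c_j=(2q_j-1)\bar s$ by Lemma 9, rectifies the pair $(c_j+y,\ c_j-y)$, and accumulates

$$\Pi(y)=\sum_{j<B}2^j\psi_j(y),\qquad \psi_j(y)=[c_j+y]_+-[c_j-y]_+ .$$

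Finally it loads the pair $(\Pi(y)-2sn,\ 2sn-\Pi(y))$, clears all other scratch registers and rectifies.

Let $y^*=sn/q$, which lies in both $[0,g]$ and $[0,\bar s]$. The charges incurred in computing the $c_j$ do not depend on $y$. The charge $[c_j+y]_-+[c_j-y]_-$ is an even convex function of $y$ that is constant on $[-\bar s,\bar s]$, so $y^*$ minimises it.

Each $\psi_j$ is non-decreasing and equals $2q_jy$ on $[-\bar s,\bar s]$. If $q_j=1$, its slope is at least one everywhere. Since $q\ge1$, we obtain $\Pi(y^*)=2sn$, and the last charge satisfies

$$\gamma=|\Pi(y)-2sn|\ge|y-y^*| .$$

Suppose that $y\ne y^*$, and replace this one guess by $y^*$. No earlier charge increases, and the last charge falls from $\gamma>0$ to zero. Afterwards only $z_1$, $z_2$ and the output differ between the two runs, each by at most $\gamma$. This contradicts Lemma 7. □

### 4.2 Lexicographic Expansion of the Parameter

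Fix a description of $f$. Put $h=d+1$ and $\bar\theta=(\theta,1)$, and define

$$V=2^{h^2}(4H)^h,\qquad \Lambda=HV+1,\qquad P=\lceil\log_2(4HV)\rceil .$$

Let $F(w,\tau)=\tau f(w/\tau)$ for $\tau>0$ and $w/\tau\in\Theta$, and let $F(0)=0$. The following is the decomposition of Frank and Tardos [5], with an inexact first step.

---

**Algorithm 1** Lexicographic Expansion

Start from $r_1=\bar\theta$ and $w_0=0$. For $k=1,2,\dots$, while $r_k\ne0$:

1. Set $s_k=\|r_k\|_\infty$ and choose $\alpha_k\in2^{-P}\mathbb Z^h$ with $\|\alpha_k-r_k/s_k\|_\infty\le2^{-P}$.
2. Obtain $(q_k,v_k)$ from $\alpha_k$ by Theorem 5 with $\eta=1/(4H)$.
3. Set $r_{k+1}=r_k-s_kv_k/q_k$ and $w_k=\Lambda w_{k-1}+v_k$.

---

The vector $w_k$ is a multiple of $v_1+\Lambda^{-1}v_2+\dots+\Lambda^{1-k}v_k$, a lexicographic perturbation of $v_1$.

**Lemma 11** *Let $\theta\in\Theta$. Algorithm 1 stops after at most $h$ rounds, and $s_{k+1}\le s_k$. Each component of $q_1\cdots q_{k-1}r_k$ has the form $a^T\bar\theta$ with $a\in\mathbb Z^h$ and $\|a\|_1\le(2V)^{k-1}$. Each $F(w_k)$ is defined and can be obtained from the circuit of the description, and*

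$$f(\theta)=\sum_k s_k\,\frac{F(w_k)-\Lambda F(w_{k-1})}{q_k}. \tag{5}$$

**PROOF.** Since $q_k\le V$, we have

$$\|q_kr_k/s_k-v_k\|_\infty\le V2^{-P}+\frac1{4H}\le\frac1{2H}. \tag{6}$$

Thus $\|v_k\|_\infty\le V$ and $\|r_{k+1}\|_\infty\le s_k$. Wherever $r_k/s_k$ has an entry $0$ or $\pm1$, inequality (6) and integrality force $r_{k+1}$ to vanish. The support therefore shrinks in every round. The claim about the components follows by induction from $q_kr_{k+1}=q_kr_k-s_kv_k$, because $s_k$ is a component of $r_k$ up to sign.

Let $a\in\mathbb Z^h$ satisfy $\|a\|_1\le H$ and $a^T\bar\theta\ge0$. We show that $a^Tw_k\ge0$. This is clear if $a^Tv_j=0$ for all $j\le k$. Otherwise let $j$ be the first index with $a^Tv_j\ne0$. Then $a^Tr_j=a^T\bar\theta\ge0$, so (6) gives $a^Tv_j\ge-1/2$. By integrality, $a^Tw_j=a^Tv_j\ge1$. Each later round preserves this bound, since $\Lambda-HV=1$.

Apply this to the inequalities of a piece containing $\theta$, and to the last unit vector. Because the piece is bounded, each $w_k$ lies in the cone generated by the points $(\theta',1)$ with $\theta'$ in the piece. Moreover $\|w_k\|_\infty\le\Lambda^h\le(2H)^{(d+2)^3}$, so the circuit applies.

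On this cone $F$ agrees with a linear function. Applying that function to $\bar\theta=\sum_k(s_k/q_k)(w_k-\Lambda w_{k-1})$ gives (5). □

Step 1 requires comparisons, which the machine makes with a tolerance. The next lemma shows that, for any fixed $\theta$, few tolerances from a geometric sequence can give an ambiguous comparison.

**Lemma 12** *Let $Z\ge1$ be an integer, $C=hZ^h$ and $\Gamma=2C^2$. Call an integer $t\ge1$* exceptional *for $\theta$ if there are $a,a'\in\mathbb Z^h$, of 1-norm at most $Z$, with*

$$\Gamma^{-t}<\frac{|a^T\bar\theta|}{|a'^T\bar\theta|}<2\Gamma^{-t}.$$

*At most $h^2$ integers are exceptional for any one $\theta$.*

**PROOF.** Order the integer vectors of 1-norm at most $Z$ by non-decreasing $|a^T\bar\theta|$. Select a basis $a_1,\dots,a_h$ of $\mathbb R^h$ greedily in this order, and put $\mu_j=|a_j^T\bar\theta|$.

Suppose that $a^T\bar\theta\ne0$, and let $a_j$ be the last selected vector that does not come after $a$. Then $a$ is a combination of $a_1,\dots,a_j$. By Cramer's rule and Hadamard's inequality, its coefficients have magnitude at most $Z^h$. Hence $0<\mu_j\le|a^T\bar\theta|\le C\mu_j$.

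All the positive ratios in question therefore lie in at most $h^2$ intervals, each with endpoints in the ratio $C^2$. Ratios that witness different values of $t$ differ by a factor greater than $\Gamma/2=C^2$, so they lie in different intervals. □

### 4.3 Universality

**Theorem 13** *For every $d\ge1$ one can construct, in time polynomial in $d$, a stable single-input plant $(\mathcal A,\mathcal B)$ and a matrix $\mathcal E$ with the following property. From a description of any non-negative function $f:\Theta\to\mathbb R$ with $\Theta\subset\mathbb R^d$, one can compute in polynomial time a rational state $\bar\xi$ and a polynomially bounded horizon $N_0$. For all $\theta\in\Theta$ and all $N_0\le N\le\infty$, problem (2) with $\xi_0=\bar\xi+\mathcal E\theta$ has a solution, and every solution satisfies*

$$u_0=f(\theta).$$

**PROOF.** Take the plant of Proposition 8 with $K=2h^2+2h+K_0$, where $K_0$ is a sufficiently large absolute constant. Initially $h$ registers other than $z_1,z_2$ hold $\bar\theta$, and the rest are zero. Put $Z=2^{P+1}(2V)^h$ and take $\Gamma$ from Lemma 12. The program is as follows.

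---

**Algorithm 2** Program for $f$

1. Idle, then guess. Move the guess to a register $Y$ that is not used again until Step 4.
2. For $t=1,\dots,2h^2+1$, make a *pass* with tolerance $\Gamma^{-t}$ and store its result $\varphi_t$.
3. Sort the results using minima and maxima, and let $\varphi$ be their median.
4. Rectify the pair $(Y-\varphi,\ \varphi-Y)$.

---

*The passes.* A pass initialises its working registers and performs $h$ rounds of Algorithm 1, accumulating the sum (5). It keeps $r_k$ in $h$ registers. It keeps the *history* $\alpha_1,\dots,\alpha_k$ as one integer at scale $s_k$.

Round $k$ first computes $s=s_k$ and moves the old history to this scale by Lemma 9. For each component $r$ of $r_k$, it then starts from $R=2^P(r+s)$ and $X=0$, and for $j=P,\dots,0$ executes

$$b\leftarrow\operatorname{sat}_s\big(\Gamma^t(R-2^js)-s\big),\qquad R\leftarrow R-2^jb,\qquad X\leftarrow X+2^jb. \tag{7}$$

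It appends $X$ to the history. If $X=sn$, this field represents the component $(n+1)2^{-P}-1$ of $\alpha_k$.

The entries of $v_k/q_k$ and the number $(F(w_k)-\Lambda F(w_{k-1}))/q_k$ are computed from the history by circuits of polynomial size. These circuits combine Theorem 5 with the circuit of the description. Write each of these numbers as a difference of two non-negative fractions, and let $B$ be a polynomial bound on the bit lengths of the numerators and denominators. Lemma 9 produces the numerators and denominators at scale $s$, and Lemma 10 produces $s$ times each fraction. The round uses these values, one at a time, to update $r_k$ and $\varphi_t$.

The program has polynomial length $\ell$, is constructed in polynomial time and fits in $K$ registers. Put $g=hH2^B$. Since $s_k\le H$, this meets the range condition of Lemma 10, and (5) gives $f(\theta)\le g$. No instruction more than doubles $\max\{g,\|z\|_\infty\}$, so all runs are bounded by $M=2^\ell g$. Put $N_0=m\ell$, and consider a run that is optimal for a horizon of at least $\ell$.

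*Correctness of a pass.* Suppose that $t$ is not exceptional for $\theta$. We show by induction on the rounds that pass $t$ follows Algorithm 1. If $s=0$, then all scaled integers and, by Lemma 10, all quotients are zero. Such a round changes neither $r_k$ nor $\varphi_t$.

Let $s>0$, and suppose that the values of $b$ so far have been $0$ or $s$. Before the comparison with index $j$, we have $X=sn$ for an integer $n$ with $0\le n+2^j<2^{P+1}$, and

$$R-2^js=2^Pr+(2^P-n-2^j)s .$$

By Lemma 11, $(R-2^js)/s$ is a ratio of two integer forms in $\bar\theta$ of 1-norm at most $Z$. It therefore lies outside $(\Gamma^{-t},2\Gamma^{-t})$. So either $b=0$ and $R-2^js\le s$, or $b=s$ and $R-2^js\ge0$.

Initially $0\le R\le2^{P+1}s$. It follows that $0\le R\le(2^j+1)s$ after the step with index $j$. At the end $0\le R\le2s$, which is equivalent to

$$\big|r/s-\big((n+1)2^{-P}-1\big)\big|\le2^{-P}.$$

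Thus $\alpha_k$ is a valid choice, and Lemmas 9 and 10 show that the rest of the round is exact. By (5), $\varphi_t=f(\theta)$.

*The first guess.* An exceptional pass may return a wrong value, but it does not alter $\bar\theta$, $Y$ or the other results. By Lemma 12, a majority of the passes are correct, so $\varphi=f(\theta)$.

Suppose that $\gamma=|y(1)-f(\theta)|>0$. Replace $y(1)$ by $f(\theta)\in[0,g]$ and keep all other guesses. The charges before Step 4 are unchanged, and the charge of Step 4 falls from $\gamma$ to zero. Afterwards the registers differ by at most $\gamma$. This contradicts Lemma 7. Hence $y(1)=f(\theta)$, and Proposition 8 completes the proof. □

**Corollary 14** *Let the parameter be restricted to a given bounded rational box. The following conversions can be made in polynomial time.*

1. *Any component of the solution of (1), or of a strictly convex mpQP, can be realised on its feasible parameters, up to an additive constant, as the first input in Theorem 13.*
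2. *For a function $f$ on the box, a description of $f$ can be converted into an mpLP (1) whose solution has $f$ as a component, and conversely.*
3. *A strictly convex mpQP can be converted into an mpLP such that, for each parameter in the box that is feasible for the mpQP, every optimiser of the mpLP contains the optimiser of the mpQP as a fixed subvector.*

**PROOF.** The first claim follows from Lemma 3, Remark 4 and Theorem 13.

For the second, eliminate the states from (2) with $N=N_0$, and introduce a bounding variable for each absolute value. This gives a program (1) of polynomial size. Its optimal sets are non-empty and compact, so $b$ is interior to the cone generated by the columns of $A$. The rank and lex-feasibility assumptions therefore hold. A translation of $u_0$ removes the additive constant. The converse is Lemma 3.

For the third, take independent programs for the components and add their costs. □

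## 5 Consequences for Optimal Control

**Quadratic Cost** The construction uses ties in a linear cost. It extends to a positive definite quadratic cost through the exact regularisation of linear programs [15].

In the plant of Theorem 13, the previous input is a linear function of the state, which we denote by $u^-(\xi)$. Add two states and two inputs,

$$\eta_{i+1}=2\eta_i+u'_i,\qquad \tau_{i+1}=u''_i,$$

and impose the constraints

$$\mathcal U=[-1,1]^2\times[-2,2],\qquad \mathcal X=\big\{|\eta|\le1,\ |\tau|\le2,\ |u^-(\xi)|+\|\xi\|_1+2\eta-1\le\tau\big\}$$

on $(u,u',u'')$ and $(\xi,\eta,\tau)$, including the terminal state. This plant is stabilisable, and both sets are polytopes with the origin in their interior. The cost is the sum of the squared Euclidean norms of all inputs and states.

**Theorem 15** *Let $f$, $\bar\xi$ and $N_0$ be as in Theorem 13, and let $N_0\le N<\infty$. In time polynomial in $N$ and the size of the description, one can compute a rational $\sigma>0$ with the following property. For each $\theta\in\Theta$, the quadratic problem with initial state $\big(\sigma(\bar\xi+\mathcal E\theta),1,2\big)$ has optimal first input*

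$$(u_0,u'_0,u''_0)=\big(\sigma f(\theta),\ -1,\ \sigma f(\theta)+\text{constant}\big).$$

**PROOF.** The constraints force $\eta_i=1$ and $u'_i=-1$ throughout. Let $\zeta=(u_0,\xi_1,\dots,u_{N-1},\xi_N)$ and $J_i=|u_{i-1}|+\|\xi_i\|_1$. A trajectory $\zeta$ is feasible exactly when every $J_i\le1$, and the best choice of $\tau_i$ is then $1+J_i$. Up to a constant, the cost is

$$4\|\zeta\|_1+\Psi(\zeta),\qquad \Psi(\zeta)=\|\zeta\|_2^2+2\sum_{i=1}^NJ_i^2 .$$

Problem (2) minimises $\|\zeta\|_1$. Let $J^*$ be this minimum. Apply Hoffman's error bound, in the quantitative form of [18, Theorem 10.5], to the linear program for (2) with its cost constrained to be at most $J^*$. It gives a number $C_N\ge1$, computable in polynomial time and independent of the initial state, such that every trajectory $\zeta$ satisfies

$$\|\zeta-\bar\zeta\|_1\le C_N(\|\zeta\|_1-J^*)$$

for some solution $\bar\zeta$ of (2).

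The value $J^*$ is proportional to $\sigma$ and is bounded by the cost of the zero input. We can therefore choose $\sigma$ of polynomial bit size so that, for all $\theta\in[-H,H]^d$, the initial state lies in $\mathcal X$ and $J^*\le1/(2C_N)$. Then $\bar\zeta$ is feasible.

The inequality $a^2-b^2\le2|a|\,|a-b|$ gives $\Psi(\bar\zeta)-\Psi(\zeta)\le6J^*\|\zeta-\bar\zeta\|_1$. If $\zeta$ is optimal for the quadratic problem, it follows that

$$4(\|\zeta\|_1-J^*)\le\Psi(\bar\zeta)-\Psi(\zeta)\le3(\|\zeta\|_1-J^*).$$

Hence $\zeta$ solves (2), and $u_0=\sigma f(\theta)$ by homogeneity. Finally, $u''_0=1+|u_0|+\|\xi_1\|_1$, and $\|\xi_1\|_1$ depends only on the clocks by Step 3 of Proposition 8. □

**The Receding Horizon Law** The method of [8] solves polynomially many linear programs for each critical region. No comparable bound is possible in terms of the pieces of the first input, unless P = NP.

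**Theorem 16** *Fix the plant of Theorem 13, or that of Theorem 15, with $d=1$. An instance consists of a horizon in unary and a rational segment of states on which the optimal first input is unique. Deciding whether this input is affine on the segment is coNP-hard, and counting its maximal affine pieces is #P-hard. Unless P = NP, no algorithm lists these pieces in time polynomial in the combined size of the instance and the list.*

**PROOF.** Take a Boolean formula in $n$ variables, and number its assignments $j=0,\dots,2^n-1$. On $[0,3\cdot2^n+1]$, let $f(3j+2)=1$ if assignment $j$ is satisfying. Let $f$ vanish at all other integers, and interpolate linearly. A description of $f$ is computable in polynomial time. If there are $k$ satisfying assignments, then $f$ has exactly $3k+1$ maximal affine pieces. Theorems 13 and 15 give the first two claims.

For an unsatisfiable formula, the list consists of one constant piece of polynomial bit size. Running an output-polynomial algorithm for the corresponding number of steps would therefore decide satisfiability. □

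**Long Horizons** Periodic programs allow the same plant to compute for as long as the horizon lasts. For a binary word $w$, put $\theta_w=\sum_{j\ge1}2w_j4^{-j}\in[0,2/3]$.

**Proposition 17** *Take the plant of Theorem 13 with $d=1$, and any one-tape Turing machine with alphabet $\{0,1\}$ and blank $0$. There are a rational state $\bar\xi$ and a constant $C$ with the following property. If the machine halts on $w$ within $n$ steps and $C(n+1)\le N\le\infty$, then every solution of (2) from $\bar\xi+\mathcal E\theta_w$ has $u_0=1$ when $w$ is accepted, and $u_0=0$ when $w$ is rejected.*

**PROOF.** Let $g=1$ and store the first guess in $Y$. Make the halting states absorbing, and hold the control state as an integer at scale $1$. As in [19], store the two halves of the tape in two registers, coded like $\theta_w$. The leading bit of a half $T$ is $b=\operatorname{sat}_1(4T-1)$. It is removed by $T\leftarrow4T-2b$, and a bit $b$ is prepended by $T\leftarrow(T+2b)/4$.

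Lemma 9 computes the next state, the symbol written and the direction bit $\mu$. For each half, the two possible new values $T_1,T_0\in[0,1]$ are combined as $\min\{T_1,\mu\}+\min\{T_0,1-\mu\}$. One step of the Turing machine is thus a fixed block of instructions, using an absolutely bounded number of registers and no guesses.

End the block by rectifying $(Y-b_{\rm acc},\ 1-b_{\rm rej}-Y)$, where the two bits indicate acceptance and rejection, and then clearing $z_1$ and $z_2$. Repeat the block forever. All registers remain bounded independently of $w$.

The rectification just described has charge $b_{\rm acc}(1-Y)+b_{\rm rej}Y$, and no other charge depends on $Y$. If the Turing machine halts within the horizon, optimality therefore forces $Y=1$ on acceptance and $Y=0$ on rejection. Proposition 8 gives the result. □

**Corollary 18** *For this plant there is one fixed segment of states with the following properties. Given $N$ and a rational state on the segment, finding a number within $1/3$ of some optimal first input of (2) is*

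1. *P-hard under logarithmic-space reductions if $N$ is written in unary;*
2. *EXPTIME-hard if $N$ is written in binary, and so impossible in time polynomial in $\log N$ and the bit size of the state;*
3. *impossible for any algorithm if $N=\infty$.*

*Moreover, no optimal feedback for $N=\infty$ is continuous on the segment.*

**PROOF.** Apply Proposition 17 to a universal machine with polynomial overhead, and take the segment $0\le\theta\le1$. The first two claims follow by choosing a polynomial or an exponential horizon, together with the time hierarchy theorem [17].

An algorithm for $N=\infty$ would separate the words that the universal machine accepts from those that it rejects. These sets are recursively inseparable [17], which proves the third claim. A continuous optimal feedback could be approximated on the segment to within $1/3$ by a rational piecewise affine function with finitely many pieces. Evaluating that function would be such an algorithm. □

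**Remark 19** *The results concern exact optimisers. The cost differences that determine the first input are exponentially small in the length of the computation, so no hardness of near-optimal control is claimed. The plants have $O(d^6)$ states with a large constant, and they are not controllable. The initial states in Theorem 15 lie on the boundary of $\mathcal X$. We leave open how small a universal plant can be.*
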